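# The Square-Root Gain from Reusability: Optimal Competitive Ratio $1-1/e+\Theta(\sqrt p)$ for Equal Rewards and Geometric Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online bipartite matching of unit-capacity reusable resources. One request arrives per time step, chosen by an oblivious adversary. Usage durations are geometric: in each step, a busy resource returns with a known probability that is at least $p$. Baek and Wang (2023) proved that the greedy policy has competitive ratio exactly $(1+p)/2$ in this model, and asked what other policies can gain from reusability. For equal rewards, we show that the optimal ratio of randomized policies is $1-1/e+\Theta(\sqrt p)$. No policy exceeds $1-1/e+\sqrt p$, and a combination of rounded water-filling and Ranking attains this order. For arbitrary resource-dependent rewards, we prove a guarantee of $1-1/e+\Omega(p^{2/3})$ and leave the exact exponent open. In both cases, a small return probability improves the optimal ratio by far more than the linear amount that it gives to greedy.

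## 1. Introduction

In online bipartite matching, each arriving request must be assigned at once to a compatible resource or be lost. When a resource can be used only once, the greedy policy is $1/2$-competitive and the best randomized policy is $(1-1/e)$-competitive (Karp et al. 1990). Servers, vehicles and rooms, however, come back after use. A poor assignment then does only temporary harm, so better guarantees should be possible.

Baek and Wang (2023) made this quantitative. If every busy resource returns in each step with a fixed probability of at least $p$, greedy has competitive ratio exactly $(1+p)/2$. Its gain over the non-reusable case is therefore linear in $p$. They asked how far other policies can go under the same parameter. We study this question for small $p$, which is the regime where one use spans many arrivals.

**Our Results.** Write $\Gamma=1-1/e$, and assume geometric durations with known return probabilities.

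- No randomized policy has competitive ratio above $\Gamma+\sqrt p$, even with equal rewards.
- With equal rewards, there is a policy with ratio $\Gamma+\Omega(\sqrt p)$. This is the main result.
- With arbitrary rewards, there is a policy with ratio $\Gamma+\Omega(p^{2/3})$.

These bounds separate random from deterministic durations. If every use lasts exactly $d$ steps, no policy exceeds $\Gamma+O(1/d)$ (see Cheng 2026). For geometric durations with the same mean, the excess over $\Gamma$ is $\Theta(d^{-1/2})$ with equal rewards and $\Omega(d^{-2/3})$ in general. The constants in our two guarantees are very small, and we have not optimized them.

**Proof Idea.** We cut each resource into single-use copies at its potential return times. Water-filling on the copies beats $\Gamma$ by an amount proportional to the sum of its squared allocations. A fully allocated request with $k$ neighbors contributes at least $1/k$ to that sum. When $k$ is large, some neighbor has just been renewed with probability about $pk$, and that neighbor typically takes a constant share of the request. The two effects balance at $\sqrt p$.

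The difficulty is to keep this surplus in an integral matching. We run water-filling only up to a small constant load, round that part, and give the surviving copies to Ranking. The analysis of Ranking goes through provided that the survival of a copy is not good news for the request that the benchmark assigns to it. Our rounding need not have this property exactly. We prove that the total violation is an arbitrarily small fraction of the surplus.

### 1.1. Related Literature

For non-reusable resources, Ranking (Karp et al. 1990) and its weighted version Perturbed Greedy (Aggarwal et al. 2011) are $\Gamma$-competitive. We use the primal-dual analysis of Devanur et al. (2013). Our hard instance is the triangular graph of Karp et al., whose lower-order terms were computed by Feige (2019). Water-filling goes back to Kalyanasundaram and Pruhs (2000). Niazadeh and Kleinberg (2013) showed that, as a fractional algorithm, it gains $\Omega(1/k)$ when requests have degree at most $k$.

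For reusable resources, Gong et al. (2022) proved that greedy is $1/2$-competitive, and Goyal et al. (2020) reached $\Gamma$ for large inventories. With unit capacities and general random durations, Bei et al. (2026) obtained $0.5119$ for equal rewards and $0.500034$ for arbitrary rewards. Together with $(1+p)/2$, these are the best guarantees for our model that we know of in the literature. The ratio $\Gamma$ itself follows quickly from the coupling of Baek and Wang (see Section 3), so our contribution is the term beyond $\Gamma$.

For a common deterministic duration $d$, Delong et al. (2024) obtained $0.589$ by redrawing ranks, and Cheng (2026) obtained $\Gamma+2^{-21}/d^2$. Our Lemma 5 uses a quadratic overshoot estimate similar to Cheng's.

Our rounding samples in proportion to inflated weights, as does the multi-way correlated selection of Gao et al. (2021). Buchbinder et al. (2023) study when online rounding can be lossless. Huang et al. (2020) combine water-filling with Ranking in a different way for fully online matching.

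## 2. Model and Results

We use the model of Baek and Wang (2023). There are $N$ resources, all initially available, and $T$ requests. At time $t$, request $t$ reveals its set $N_t$ of compatible resources. These sets are fixed in advance. A policy may match the request to one available resource $i\in N_t$ and earn $r_i\ge0$. The resource is then busy for an independent duration drawn from a distribution $F_i$.

The benchmark is the optimal policy that knows all the sets $N_t$ but learns of a return only when it happens. We take it to be deterministic, and write $\mathsf{OPT}$ both for this policy and for its expected reward. We use the same convention for other policies. The competitive ratio of $\mathsf{ALG}$ on a class of instances is the infimum of $\mathsf{ALG}/\mathsf{OPT}$ over that class.

### 2.1. Results

Fix $p\in(0,1]$.

**Assumption 1.** Each $F_i$ is geometric on $\{1,2,\dots\}$ with a parameter $p_i\ge p$ that is known to the policy.

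We begin with the limit on what any policy can achieve.

**Theorem 1.** *Every randomized online policy has competitive ratio at most $\Gamma+\sqrt p$ on instances satisfying Assumption 1, even if $r_i=1$ and $p_i=p$ for all $i$.*

For equal rewards, this limit has the right order.

**Theorem 2.** *There are an absolute constant $c_1>0$ and a randomized online policy $\mathsf{FillRank}$ such that, on every instance with equal rewards satisfying Assumption 1,*
$$\mathsf{FillRank}\ge(\Gamma+c_1\sqrt p)\,\mathsf{OPT}.$$

For arbitrary rewards, the gain is still superlinear.

**Theorem 3.** *There are an absolute constant $c_2>0$ and a randomized online policy $\mathsf{PG}$ such that, on every instance satisfying Assumption 1,*
$$\mathsf{PG}\ge(\Gamma+c_2\,p^{2/3})\,\mathsf{OPT}.$$

The following example proves Theorem 1.

**Example 1.** We may assume $\sqrt p<1/e$. Let $N=T=\lceil p^{-1/2}\rceil\ge3$. Draw a uniform permutation $\phi$ and set $N_t=\{\phi(t),\dots,\phi(N)\}$. Then $\mathsf{OPT}=N$.

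For $k\ge t$, the resource $\phi(k)$ is uniform on $N_t$ given what a policy has seen by time $t$. So request $t$ is matched to it with probability at most $1/(N-t+1)$. Use this bound for $k\le N-m$, and count each of the last $m$ resources once. The expected number of distinct resources used is at most
$$N-m\sum_{j=m+1}^N\frac1j\;\le\; N-m\ln\frac Nm+\frac12-\frac m{2N}\;\le\;\Gamma N+\frac12+\frac{e(m-N/e)^2-m/2}{N}.$$
The first step is the trapezoid rule, and the second uses $\ln z\le z-1$ at $z=em/N$.

Choose the integer $m$ with $-0.4\le m-N/e<0.6$. Either $m\ge2$, or $m=1$ and $|m-N/e|\le0.4$. In both cases the last fraction is negative.

Every repeated use of a resource requires a return. At most $t-1$ resources can return at time $t$, so the expected number of returns is at most $pN(N-1)/2$. Hence, for some $\phi$,
$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\le\Gamma+\frac1{2N}+\frac{p(N-1)}2\le\Gamma+\sqrt p.\qquad\square$$

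## 3. Proofs

Theorems 2 and 3 both rest on a reduction to non-reusable resources.

**Sample path coupling.** As in Baek and Wang (2023), draw independent coins $P_{it}\sim\mathsf{Bern}(p_i)$, and let a busy resource $i$ return at time $t$ exactly when $P_{it}=1$. The online policy and $\mathsf{OPT}$ share the coins. The online policy may be assumed to see every coin up to the current time, because it observes those of its busy resources and can simulate the others.

Start a new *copy* of resource $i$ at time 1 and at each later time with $P_{it}=1$. The previous copy then expires. Request $t$ is adjacent to the current copies of the resources in $N_t$. Under any policy, a resource is available exactly when its current copy is unmatched.

Given the coins, we therefore have an ordinary online matching instance on the set $V$ of copies. From now on, $i$ and $j$ denote copies. We write $Y+z$ and $Y-z$ for adding and removing an element, and set $g(y)=e^{y-1}$.

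The next fact is standard (Karp et al. 1990, Devanur et al. 2013) and follows by induction on time.

**Lemma 1.** *Fix a strict priority order on the copies, and match each request to its best available neighbor. Compare this run with a second run in which one more copy $j$ is present. The runs make the same choices until $j$ is matched. At all times, the available set of the second run is that of the first plus at most one copy.*

**The policy $\mathsf{FillRank}$.** Let all rewards be 1, and let $a$ be the small absolute constant fixed in Section 3.1. Each copy has a *load*, initially 0, and an independent rank $y_j$ uniform on $[a,1]$. At request $t$:

1. Let $z_j$ be the current loads of the adjacent copies, whether matched or not. Let $w_t$ be the largest $w\le a$ with $\sum_j(w-z_j)^+\le1$. Add $x_{jt}=(w_t-z_j)^+$ to the load of each adjacent copy $j$.
2. Try to match the request by the online rounding of $x$ described in Section 3.3.
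3. Put $\eta_t=\sum_jx_{jt}$. Call the request *full* if $\eta_t=1$, and *partial* otherwise. If it is partial and still unmatched, match it to its available neighbor of smallest rank, if there is one.

The vector $x$ depends only on the coins. After a partial request, all its neighbors have load $a$ and never receive more. Thus step 3 never takes a copy that the rounding could use later.

Let $Q_t=\sum_jx_{jt}^2$ and $Q=\sum_tQ_t$. Let $\nu$ be the size of a maximum matching between copies and requests, and let $\mathsf{SAT}$ be the number of copies with final load $a$. Two propositions give Theorem 2.

**Proposition 1.** *Given the coins, the expected reward of $\mathsf{FillRank}$ is at least $\max\{\Gamma\nu+Q/6,\ 0.99\sum_t\eta_t\}$.*

**Proposition 2.** *Under Assumption 1, $\mathbb E[Q]\ge a^3\sqrt p\;\mathbb E[\mathsf{SAT}]/100$.*

*Proof of Theorem 2.* We have $\mathsf{OPT}\le\mathbb E\nu$. The full requests and the copies of load $a$ form a vertex cover, so $\nu\le\mathsf{SAT}+\sum_t\eta_t$. If $\mathbb E[\mathsf{SAT}]\le\mathbb E\nu/4$, Proposition 1 gives $\mathsf{FillRank}\ge0.74\,\mathbb E\nu\ge(\Gamma+0.1)\,\mathbb E\nu$. Otherwise, the two propositions give $\mathsf{FillRank}\ge(\Gamma+a^3\sqrt p/2400)\,\mathbb E\nu$. $\square$

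### 3.1. Proof of Proposition 1

We first state what the rounding delivers. Record its outcome as the set $X\subseteq V\sqcup[T]$ consisting of the *unmatched copies* and the *matched requests*. Call a family $(f_i)_{i\in V}$ of functions on the subsets of $V\sqcup[T]$ *admissible* if each $f_i$ is nondecreasing with values in $[0,1]$, and
$$\sum_i\big(f_i(Y+z)-f_i(Y)\big)\le1\qquad\text{for all }Y,z.$$

**Proposition 3.** *For every $\varepsilon>0$ there are $a\in(0,1/200]$ and an online rounding with the following property. Let $x\ge0$ be a fixed input with $\eta_t=\sum_jx_{jt}\le1$ and $\ell_j:=\sum_tx_{jt}\le a$. The rounding uses only edges with $x_{jt}>0$, and*
$$\sum_j\big|\Pr(j\in X)-(1-\ell_j)\big|+\sum_t\big|\Pr(t\in X)-\eta_t\big|\le\varepsilon Q.\tag{1}$$
*Moreover, every admissible family satisfies*
$$\sum_i\left(\frac{\mathbb E[\mathbf 1(i\in X)f_i(X-i)]}{1-\ell_i}-\mathbb Ef_i(X)\right)\le\varepsilon Q.\tag{2}$$

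The policy uses this rounding with $\varepsilon=1/200$, which fixes $a$. Condition on the coins, and put $\bar\beta=1-g(a)$.

For a set $Y$, run Ranking on the copies in $Y$ and the partial requests outside $Y$. For $Y=X$, this is step 3 of the policy. When a copy $j$ is matched in this run, credit $g(y_j)$ to the copy and $1-g(y_j)$ to the request. Let $\alpha_j(Y)$ and $\beta_t(Y)$ be the expected credits. For a partial request $t\in Y$, set $\beta_t(Y)=\bar\beta$.

Given $X$, the expected reward equals
$$\sum_{t\text{ full}}\mathbf 1(t\in X)+\sum_{t\text{ partial}}\big(g(a)\mathbf 1(t\in X)+\beta_t(X)\big)+\sum_j\alpha_j(X).$$
Since $g'=g\ge1/e$ on $[0,1]$,
$$\sum_j\big(g(\ell_j)-\tfrac1e\big)=\sum_{j,t}\int_{w_t-x_{jt}}^{w_t}g(y)\,dy\le\sum_t\eta_t\,g(w_t)-\frac Q{2e}.$$
Partial requests have $w_t=a$. Combining the last two displays with (1), the expected reward is at least
$$\sum_j\big(g(\ell_j)-\tfrac1e+\mathbb E\alpha_j(X)\big)+\sum_{t\text{ full}}\big(1-g(w_t)\big)+\sum_{t\text{ partial}}\mathbb E\beta_t(X)+\Big(\frac1{2e}-\varepsilon\Big)Q.\tag{3}$$
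Every summand is nonnegative.

Fix a maximum matching, and consider an edge $(i,t)$ of it. If $t$ is full, then $\ell_i\ge w_t$, so the terms of $i$ and $t$ in (3) add up to at least $\Gamma$.

Let $M$ be the set of the remaining edges of the matching. For $(i,t)\in M$ we have $\ell_i=a$, and
$$\alpha_i(X)\ge\mathbf 1(i\in X)\,\frac{\bar\beta-\beta_t(X-i)}{1-a}.\tag{4}$$
To see this, assume $i\in X$ and $t\notin X$, since otherwise the right side is zero. Let $\theta$ be the rank of the partner of $t$ in the run without $i$, with $\theta=1$ if there is none. By Lemma 1, $i$ is matched whenever $y_i<\theta$. Integrating $g/(1-a)$ over $[a,\theta]$ and averaging over the other ranks gives (4).

Set $f_i=\beta_t$ for $(i,t)\in M$, and $f_i=0$ for the other copies. This family is admissible. Indeed, by Lemma 1, adding a copy lowers no request's credit, and no other copy becomes newly matched. So the total credit of the requests rises by at most $\bar\beta$. Adding a partial request to $Y$ has the same effect as giving it a private copy of rank $a$.

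Now (4), (2), (1) and $\bar\beta\le1-a$ yield
$$\sum_{(i,t)\in M}\mathbb E[\alpha_i(X)+\beta_t(X)]\ge\bar\beta\,|M|-2\varepsilon Q.$$
As $g(a)-1/e+\bar\beta=\Gamma$, expression (3) is at least $\Gamma\nu+(\frac1{2e}-3\varepsilon)Q\ge\Gamma\nu+Q/6$. The second bound in Proposition 1 follows from (1) and $Q\le\sum_t\eta_t$. $\square$

### 3.2. Proof of Proposition 2

Call request $t$ *high* if it is full and $w_t\ge a/2$.

**Claim 1.** $\Pr(t\text{ is high})\le20\,\mathbb E[Q_t]/(a^2\sqrt p)$.

*Proof.* If $|N_t|\le p^{-1/2}$, a full request has $Q_t\ge\sqrt p$ by Cauchy–Schwarz, and the claim follows.

Suppose $|N_t|>p^{-1/2}$, and condition on the coins before time $t$. Call a neighbor *fresh* if its copy starts at time $t$. If $t$ is high and has a fresh neighbor, then $Q_t\ge a^2/4$. This case has probability at most $4\,\mathbb E[Q_t]/a^2$.

There remains the single outcome of the neighbors' coins in which none is fresh. Suppose that it makes $t$ high, and let $\rho$ be its probability. The outcomes with exactly one fresh neighbor have total probability at least $\rho p|N_t|\ge\rho\sqrt p$. Since $(a/4-z)^+\le\frac12(a/2-z)^+$ for $z\ge0$, in each of them the mass needed to reach level $a/4$ is at most $1/2+a/4\le1$. The fresh copy then receives at least $a/4$. Hence $\rho\sqrt p\,a^2/16\le\mathbb E[Q_t]$. Adding the two cases proves the claim. $\square$

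A copy with final load $a$ receives at least $a/2$ from requests that are high or partial. At most one partial request gives it positive mass. So it receives at least $a/4$ from a single request, or at least $a/4$ from high requests. Therefore
$$\mathbb E[\mathsf{SAT}]\le\frac{16}{a^2}\,\mathbb E[Q]+\frac4a\sum_t\Pr(t\text{ is high})\le\frac{100\,\mathbb E[Q]}{a^3\sqrt p}.\qquad\square$$

### 3.3. Proof of Proposition 3

The rounding has an integer parameter $K$. We will choose $K$ large and then $a\le1/200$ small. In this subsection, $O(\cdot)$ hides only absolute constants. Define
$$u_{jt}=1-\sum_{s\le t}x_{js},\qquad\pi_{jt}=x_{jt}/u_{j,t-1}.$$
Then $x_{jt}\le\pi_{jt}\le2x_{jt}$ and $u_{jt}=\prod_{s\le t}(1-\pi_{js})$.

A request with $Q_t=0$ is not matched by the rounding. For any other request, we group the copies with $x_{jt}>0$ by size. We omit the index $t$ when the request is clear.

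**Claim 2.** *These copies can be split into classes $C_1,\dots,C_n$, in decreasing order of $x_j$ and with $C_n$ possibly empty, so that*
$$\sum_{j\notin C_n}x_j\le\frac12,\qquad\sum_jx_j\overline x_j\le2^{K+1}Q_t,\qquad\sum_jx_j\underline x_j\le\frac{2Q_t}K.$$
*Here $\overline x_j$ is the largest value in the class of $j$, and $\underline x_j$ is the largest value in any later class (0 if there is none).*

*Proof.* For $\sigma\in\{1,\dots,K\}$, cut at the points $2^{\sigma+zK}Q_t$, $z=0,1,\dots$, into intervals closed on the right. Thus $C_n=\{j:0<x_j\le2^\sigma Q_t\}$. The first bound holds because $x_j>2Q_t$ outside $C_n$. The second holds because $\overline x_j\le2^K\max\{x_j,Q_t\}$.

Next, $\underline x_j$ is at most the largest cut point strictly below $x_j$, and is zero if there is none. For different $\sigma$, these points are distinct powers of two times $Q_t$, so they sum to at most $2x_j$. Some $\sigma$ therefore satisfies the third bound. $\square$

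**The rounding.** Let $m_k=1-\sum_{j\in C_1\cup\dots\cup C_k}x_j$. Then $m_0=1$, $m_n=1-\eta_t$, and $m_k\ge1/2$ for $k<n$. If $U$ is the set of copies that the rounding has not yet matched, put
$$D_k(U)=m_k+\sum_{j\in C_k\cap U}\pi_j.$$
The request visits the classes in order. On reaching $C_k$, it selects each $j\in C_k\cap U$ with probability $\pi_j/\max\{D_k(U),1/4\}$ and stops. With the remaining probability it moves on. If it passes all classes, its outcome is $\bot$ (no match).

The truncation at $1/4$ can matter only for $k=n$. A copy $l\in C_k\cap U$ is selected with probability
$$q_l(U)=\frac{\pi_l}{\max\{D_k(U),1/4\}}\prod_{k'<k}\frac{m_{k'}}{D_{k'}(U)}.$$
For every outcome $l\in U\cup\{\bot\}$ and every $j\notin U$, we have $q_l(U+j)\le q_l(U)$. Equality holds if $l$ lies in an earlier class than $j$. All denominators are at least $1/4$, and adding $j$ raises at most one of them, by at most $\pi_j$. So for $l\in U$,
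$$q_l(U)\le8x_l,\qquad q_l(U)-q_l(U+j)\le64\,x_jx_l.\tag{5}$$

Let $U_t$ be the set of unmatched copies after time $t$. Let $X_t$ be $U_t$ together with the requests matched so far, so that $X=X_T$. Let $\mathcal F_t$ be the history of the rounding, and write $\Delta_sZ=\mathbb E[Z\mid\mathcal F_s]-\mathbb E[Z\mid\mathcal F_{s-1}]$.

**Sample path coupling.** Two runs whose states differ by one extra element can be coupled so that they always do. If the extra element is a past request, let them move identically. If it is a copy $j$, let $U$ be the unmatched set of the smaller run, and draw that run's outcome $l$. The larger run takes the same outcome with probability $q_l(U+j)/q_l(U)$, and takes $j$ otherwise. In the second case, the extra element becomes $l$, or the current request if $l=\bot$.

**Lemma 2.** *(i) Every admissible family satisfies $\sum_i|\Delta_sf_i(X)|\le2$ for all $s$.*

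*(ii) If $\theta\ge0$ and $H=\sum_j\theta_j\mathbf 1(j\in U_\tau)$, then $\sum_s\mathbb E|\Delta_sH|\le32a\|\theta\|_1$ and $\operatorname{Var}H\le32a\|\theta\|_2^2$.*

We next replace the survival indicator of a copy by a smoother quantity. Let $\mathcal G_t$ be the event $D_n(U_{t-1})\ge1/3$. For $i$ in class $C_k$ of request $t$, define
$$h_{it}=\mathbf 1(\mathcal G_t)\,\mathbf 1(t\text{ reaches }C_k)\,\frac{\pi_{it}}{D_k(U_{t-1}+i)},\qquad Z_{i\tau}=\prod_{t\le\tau}\frac{1-h_{it}}{1-\pi_{it}},$$
with $h_{it}=0$ if $x_{it}=0$. Note that $h_{it}\le3\pi_{it}$.

**Lemma 3.** *We have $\Pr(i\in U_\tau)\le u_{i\tau}\mathbb EZ_{i\tau}$. For every nonnegative nondecreasing $f$,*
$$\mathbb E[\mathbf 1(i\in X)f(X-i)]\le u_{iT}\,\mathbb E[Z_{iT}f(X)].$$

We measure the error in the marginals by
$$\delta_j=\max_{0\le\tau\le T}\Big(\frac{\Pr(j\in U_\tau)}{u_{j\tau}}-1\Big)\in[0,1],\qquad\delta=\sum_j\delta_j,\qquad\mu_t=\sum_jx_{jt}\delta_j.$$
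Then $\sum_t\mu_t\le a\delta$. We also need
$$L_{kt}=\sum_{k'\le k}\Big(\frac{D_{k'}(U_{t-1})}{m_{k'-1}}-1\Big)=\sum_{k'\le k}\sum_{j\in C_{k'}}\frac{\pi_{jt}\mathbf 1(j\in U_{t-1})-x_{jt}}{m_{k'-1}},$$
which satisfies $|L_{kt}|\le2$ and $\mathbb EL_{kt}\le2\mu_t$. It enters through the following inequality for positive numbers:
$$\prod_kz_k^{-1}\ge\exp\Big(-\sum_k(z_k-1)\Big)\ge1-\sum_k(z_k-1).\tag{6}$$

**Lemma 4.** *If $a$ is below an absolute constant, then for every admissible family and all deterministic times $\tau_i$,*
$$\sum_i\mathbb E\big[(Z_{i\tau_i}-1)f_i(X)\big]\le O\big((a2^K+1/K)\,Q+a\delta\big).$$

We now finish the proof of Proposition 3. Apply Lemmas 3 and 4 with $f_i\equiv1$ and with $\tau_i$ attaining $\delta_i$. This gives $\delta\le O((a2^K+1/K)Q+a\delta)$. For small $a$, it follows that
$$\delta=O\big((a2^K+1/K)\,Q\big).$$
Applying the two lemmas with $\tau_i=T$ bounds the left side of (2) by the same order.

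For (1), if $m_n>0$, then (6) gives
$$\Pr(t\notin X)\ge m_n\,\mathbb E\prod_{k\le n}\frac{m_{k-1}}{D_k(U_{t-1})}\ge m_n(1-2\mu_t).$$
Thus $\Pr(t\in X)-\eta_t\le2\mu_t$, which also holds trivially if $m_n=0$. Similarly, $\Pr(j\in X)-(1-\ell_j)\le\delta_j$. The signed deviations in (1) sum to zero, because $|X|=|V|$. Their absolute values therefore sum to at most $4\delta$. Choosing $K$ large and then $a$ small proves (1) and (2). $\square$

#### 3.3.1. Proof of Lemma 2

(i) Let $\hat f_i(Y)$ be the expected final value of $f_i$ from state $Y$ at time $s$. Every possible $X_s$ is obtained from $X_{s-1}+s$ by deleting one element. The coupling and admissibility give $\sum_i|\hat f_i(X_{s-1}+s)-\hat f_i(X_s)|\le1$. Since $X_{s-1}+s$ is $\mathcal F_{s-1}$-measurable, (i) follows.

(ii) For $s\le\tau$, let $\theta_j^s$ be the largest increase in the expected value of $H$ caused by adding $j$ to a state at time $s$. The coupling shows that all such increases are nonnegative. Together with (5), it gives
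$$\theta_j^\tau=\theta_j,\qquad\theta_j^{s-1}\le\theta_j^s+64\,x_{js}\sum_lx_{ls}\theta_l^s.$$
Hence $\hat\theta_j=\max_s\theta_j^s$ satisfies $\hat\theta\le\theta+B\hat\theta$, where $B_{jl}=64\sum_sx_{js}x_{ls}$. The matrix $B$ is symmetric and nonnegative, with row sums at most $64a\le1/2$. So $\|\hat\theta\|_1\le2\|\theta\|_1$ and $\|\hat\theta\|_2\le2\|\theta\|_2$.

Relative to the outcome $\bot$, selecting $j$ at time $s$ lowers $\mathbb E[H\mid\mathcal F_s]$ by an amount in $[0,\hat\theta_j]$. By (5),
$$\mathbb E|\Delta_sH|\le16\sum_jx_{js}\hat\theta_j,\qquad\mathbb E(\Delta_sH)^2\le8\sum_jx_{js}\hat\theta_j^2.$$
Summing over $s$ proves (ii). $\square$

#### 3.3.2. Proof of Lemma 3

Couple the actual run with a smaller run started from $V-i$. Mark the states of the smaller run with a minus sign, and let $l_t$ be its outcomes. Given the whole smaller run, the extra element is still $i$ at time $\tau$ with probability
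$$\Lambda_\tau=\prod_{t\le\tau}\frac{q_{l_t}(U^-_{t-1}+i)}{q_{l_t}(U^-_{t-1})}.$$
We claim that the $t$-th factor is at most $1-h_{it}$. This is clear if $h_{it}=0$.

Otherwise, $\mathcal G_t$ holds and the actual run reaches the class $C_k$ of $i$. Then $D_n(U^-_{t-1})\ge1/3-2a\ge1/4$, so there is no truncation. The smaller run also reaches $C_k$, because the coupling replaces an outcome only by a copy in the same or an earlier class. The factor therefore equals
$$1-\frac{\pi_{it}}{D_k(U^-_{t-1}+i)}\le1-h_{it},$$
where we used $U^-_{t-1}\subseteq U_{t-1}$.

Thus $\Lambda_\tau\le u_{i\tau}Z_{i\tau}$, which proves the first statement. For the second, $X^-\subseteq X$ always, and $X^-=X-i$ when $i\in X$. Hence
$$\mathbb E[\mathbf 1(i\in X)f(X-i)]=\mathbb E[\Lambda_Tf(X^-)]\le u_{iT}\,\mathbb E[Z_{iT}f(X)].\qquad\square$$

#### 3.3.3. Proof of Lemma 4

By (5), $\Pr(j\notin U_t)\le8a$, so $\mathbb ED_n(U_{t-1})\ge m_{n-1}-8a\ge0.46$. Lemma 2(ii) and Chebyshev's inequality give
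$$\Pr(\neg\mathcal G_t)=O(aQ_t),\qquad\operatorname{Var}L_{kt}=O(aQ_t).\tag{7}$$

For $i$ in class $C_k$ of request $t$, let
$$\bar h_{it}=\mathbb E[h_{it}\mid\mathcal F_{t-1}]=\mathbf 1(\mathcal G_t)\,\pi_{it}\prod_{k'\le k}\frac{m_{k'-1}}{D_{k'}(U_{t-1}+i)}.$$
Use (6) on $\mathcal G_t$, and $L_{kt}\ge-2$ off it. This gives $\pi_{it}-\bar h_{it}\le\pi_{it}Y_{it}$, where
$$Y_{it}=L_{kt}-\mathbb EL_{kt}+R_{it},\qquad R_{it}=2\mu_t+2\pi_{it}\mathbf 1(i\notin U_{t-1})+3\cdot\mathbf 1(\neg\mathcal G_t).$$
We have $0\le R_{it}\le6$ and $|Y_{it}|\le10$. By (7),
$$\sum_ix_{it}\,\mathbb E\big[R_{it}+Y_{it}^2\big]=O(\mu_t+aQ_t).\tag{8}$$

Let $\omega_{it}=\mathbf 1(t\le\tau_i)\,\pi_{it}/(1-\pi_{it})\le4x_{it}$, and define
$$A_i=\sum_t\omega_{it}Y_{it},\qquad W_i=\sum_{t\le\tau_i}\frac{\bar h_{it}-h_{it}}{1-\pi_{it}}.$$
Then $Z_{i\tau_i}\le\exp(A_i+W_i)$. Also $|A_i|+|W_i|=O(a)$, which is at most 1 for small $a$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
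$$(Z_{i\tau_i}-1)f_i\le A_if_i+2A_i^2+W_if_i+2W_i^2.$$
We bound the expectations of these terms, summed over $i$.

*The terms $A_i^2$.* By Cauchy–Schwarz, $A_i^2\le16a\sum_tx_{it}Y_{it}^2$. By (8), their total is $O(a\delta+aQ)$.

*The terms $A_if_i$.* By (8), the part coming from $R_{it}$ is $O(a\delta+aQ)$. At time $t$, the remaining part is
$$\sum_{k\le n}\operatorname{Cov}\Big(\frac{D_k(U_{t-1})}{m_{k-1}},\ \sum_{i\in C_k\cup\dots\cup C_n}\omega_{it}f_i(X)\Big).$$
Expand each covariance in martingale differences. By Lemma 2(i), every difference of the second argument has absolute value at most $8\max_{j\in C_k}x_{jt}$. By Lemma 2(ii), the expected absolute differences of the first argument sum to $O(a\sum_{j\in C_k}x_{jt})$. The displayed sum is therefore $O(a\sum_jx_j\overline x_j)=O(a2^KQ_t)$, by Claim 2.

*The terms with $W_i$.* The summands of $W_i$ are its martingale differences. Given $\mathcal F_{t-1}$, the only randomness in $h_{it}$ is whether the request stops before the class of $i$. Let $J$ be the outcome at time $t$, and put $\underline x_\bot=0$. If the request stops before the class of $i$, then $x_{it}\le\underline x_J$. Hence
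$$\max_i|\Delta_tW_i|=O\big(\underline x_J+\mathbb E[\underline x_J\mid\mathcal F_{t-1}]\big).$$
By (5) and Claim 2, this has expectation $O(Q_t/K)$. Moreover, $\sum_i|\Delta_tW_i|=O(1)$ and $\sum_i|\Delta_tf_i|\le2$. Therefore
$$\sum_i\mathbb E[W_if_i+2W_i^2]=\sum_t\sum_i\mathbb E\big[\Delta_tW_i\,(\Delta_tf_i+2\Delta_tW_i)\big]=O(Q/K).$$
Adding the three bounds proves the lemma. $\square$

### 3.4. Proof of Theorem 3

The policy $\mathsf{PG}$ is Perturbed Greedy run on the copies. Discard resources of reward zero. Each copy $j$ draws $y_j$ uniformly from $[0,1]$ and bids $v_j=r_j(1-g(y_j))$. Each request takes its available neighbor with the highest bid. The bid $v_j$ has density $1/(r_j-v)$ on $[0,\Gamma r_j]$. So for $z\ge0$ and any interval $I$,
$$\mathbb E[(r_j-v_j)\mathbf 1(v_j>z)]=(\Gamma r_j-z)^+,\qquad\mathbb E[v_j\mathbf 1(v_j\in I)]\le2|I|.\tag{9}$$

Let $B_t$ be the winning bid at time $t$, or 0 if there is none. Let $B_t^{-j}$ be the same quantity with copy $j$ deleted. Put $\alpha_{jt}=(r_j-v_j)\mathbf 1(j\text{ is matched by time }t)$. By Lemma 1, $B_t^{-j}\le B_t$. Also, $j$ is matched by time $t$ exactly when $v_j>B_s^{-j}$ for some adjacent request $s\le t$. Given the coins, every edge $(j,t)$ therefore satisfies
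$$\mathbb E\alpha_{jt}\ge\mathbb E(\Gamma r_j-B_t)^+.\tag{10}$$

Let $i(t)$ be the copy that $\mathsf{OPT}$ uses at time $t$. Terms involving $i(t)$ are zero if there is none. Call a match $(j,t)$ of $\mathsf{PG}$ *unclaimed* if $\mathsf{OPT}$ does not use $j$ at time $t$ or later. Then $\mathsf{PG}-\Gamma\,\mathsf{OPT}=S_1+S_2$, where
$$S_1=\mathbb E\sum_{(j,t)\text{ unclaimed}}(r_j-v_j),\qquad S_2=\sum_t\mathbb E\big[B_t+\alpha_{i(t),t}-\Gamma r_{i(t)}\big].$$
Both are nonnegative, the second by (10).

Let $d=\lceil p^{-1/3}\rceil$. Let $E_t$ be the set of copies adjacent to $t$ that $\mathsf{OPT}$ has not used by the end of time $t$. Let $H_t$ consist of $i(t)$ and the $d$ copies of highest reward in $E_t$, or all of $E_t$ if it is smaller. Let $\lambda_t$ be $\Gamma$ times the $d$-th highest reward in $E_t$, with $\lambda_t=0$ if $|E_t|<d$.

A copy in $E_t$ expires right after time $t$ with probability at least $p$, independently of the past. (We add coins at time $T+1$.) If it does, any match of it by $\mathsf{PG}$ is unclaimed. Each copy expires at most once, so (10) gives
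$$S_1\ge p\sum_t\mathbb E\sum_{j\in E_t}\alpha_{jt}\ge pd\sum_t\mathbb E(\lambda_t-B_t)^+.\tag{11}$$

**Lemma 5.** *For every $\gamma\in(0,1]$,*
$$\sum_t\mathbb E\big[B_t\mathbf 1(\text{the winner at }t\text{ is in }H_t)\big]\le12d\gamma\,\mathsf{OPT}+\frac2\gamma\Big(S_2+\sqrt{2S_2\,\mathsf{OPT}}\Big).$$

*Proof.* Condition on the coins, and let $s_t$ be the conditional expectation of the $t$-th summand of $S_2$. If $\mathsf{OPT}$ makes no match at $t$, then $\mathbb EB_t=s_t$.

Otherwise, let $i=i(t)$ and $b=B_t^{-i}$. Let $m$ be the minimum of $\Gamma r_i$ and the values $B_s^{-i}$ over requests $s<t$ adjacent to $i$. By (9), $\mathbb E\alpha_{it}=\Gamma r_i-\mathbb E\min\{m,b\}$, so
$$s_t=\mathbb E[B_t-b]+\mathbb E(b-m)^+.$$
If $b<v_i<m$, then $i$ wins request $t$. Its bid has density at least $1/r_i$, so $\mathbb E[B_t-b]\ge\mathbb E[((m-b)^+)^2]/(2r_i)$. Thus $\zeta=B_t-b+|b-m|$ satisfies $\mathbb E\zeta\le s_t+\sqrt{2r_is_t}$.

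If $\zeta>\gamma r_i$, then $B_t\le m+\zeta\le2\zeta/\gamma$. If $\zeta\le\gamma r_i$ and $j$ wins, Lemma 1 leaves two possibilities:

- Copy $j$ also wins $t$ in the run without $i$, and $|v_j-m|\le\gamma r_i$.
- Copy $j$ is the one extra available copy. Then $b$ equals the highest bid $b'$ of the other available neighbors in the actual run (0 if there is none), and $0\le v_j-b'\le\gamma r_i$.

Fix all bids except $v_j$. On the event that $j$ is unmatched before $t$ in a given run, that run before $t$ does not depend on $v_j$. So $m$ in the first case, and $b'$ in the second, is determined by the other bids. By (9), the two cases contribute at most $6\gamma r_i$ for each $j$.

Since $|H_t|\le2d$, request $t$ contributes at most $12d\gamma r_i+(2/\gamma)(s_t+\sqrt{2r_is_t})$. Sum over $t$, average over the coins, and apply Cauchy–Schwarz. $\square$

Let $\kappa=1/100$. We assign each match $(j,t)$ of $\mathsf{PG}$ to the first case below that applies, and bound the expected reward in each case.

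1. *The match is unclaimed.* Since $r_j-v_j\ge r_j/e$, the total is at most $eS_1$.
2. *$y_j\notin[\kappa,1-\kappa]$.* These copies are used by $\mathsf{OPT}$, which is independent of the ranks. The total is at most $2\kappa\,\mathsf{OPT}$.
3. *$j\notin H_t$.* Here $j\in E_t$, so $\lambda_t-B_t\ge\Gamma r_j-v_j\ge\kappa r_j/e$. By (11), the total is at most $eS_1/(\kappa pd)$.
4. *$j\in H_t$.* Here $B_t\ge(1-e^{-\kappa})r_j\ge\kappa r_j/2$. The total is at most $2/\kappa$ times the bound of Lemma 5.

Take $\gamma=\kappa^2/d$, and write $\sigma=(S_1+S_2)/\mathsf{OPT}\in[0,1]$. Adding the four cases gives
$$\Gamma\le\frac{\mathsf{PG}}{\mathsf{OPT}}\le26\kappa+O\Big(\frac\sigma{pd}+d\sqrt\sigma\Big)=0.26+O\Big(\frac\sigma{p^{2/3}}+\sqrt{\frac\sigma{p^{2/3}}}\Big),$$
with absolute constants. Since $\Gamma>0.26$, we conclude that $\sigma\ge c_2p^{2/3}$. $\square$

## 4. Conclusion and Future Directions

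With geometric durations and equal rewards, a return probability $p$ raises the optimal competitive ratio by $\Theta(\sqrt p)$, whereas it raises the ratio of greedy by $p/2$.

For arbitrary rewards, we have shown only that the gain lies between $\Omega(p^{2/3})$ and $\sqrt p$. Our rounding needs a fractional input that does not depend on the ranks. This fails when a lightly loaded copy competes with a heavily loaded copy of higher reward. It also remains open to find the leading constant for equal rewards, and to determine which other duration distributions give a square-root gain.

## References

Aggarwal G, Goel G, Karande C, Mehta A (2011) Online vertex-weighted bipartite matching and single-bid budgeted allocations. *SODA*.

Baek J, Wang S (2023) Leveraging reusability: Improved competitive ratio of greedy for reusable resources. arXiv:2304.03377.

Bei X, Tang ZG, Wu W (2026) Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993.

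Buchbinder N, Naor J, Wajc D (2023) Lossless online rounding for online bipartite matching (despite its impossibility). *SODA*.

Cheng Y (2026) Achieving $1-1/e$ in online matching with unit-capacity reusable resources. arXiv:2611.40846.

Delong S, Farhadi A, Niazadeh R, Sivan B, Udwani R (2024) Online bipartite matching with reusable resources. *Mathematics of Operations Research*.

Devanur NR, Jain K, Kleinberg RD (2013) Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*.

Feige U (2019) Tighter bounds for online bipartite matching. arXiv:1812.11774.

Gao R, He Z, Huang Z, Nie Z, Yuan B, Zhong Y (2021) Improved online correlated selection. *FOCS*.

Gong XY, Goyal V, Iyengar G, Simchi-Levi D, Udwani R, Wang S (2022) Online assortment optimization with reusable resources. *Management Science*.

Goyal V, Iyengar G, Udwani R (2020) Asymptotically optimal competitive ratio for online allocation of reusable resources. arXiv:2002.02430.

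Huang Z, Tang ZG, Wu X, Zhang Y (2020) Fully online matching II: Beating Ranking and water-filling. *FOCS*.

Kalyanasundaram B, Pruhs KR (2000) An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*.

Karp RM, Vazirani UV, Vazirani VV (1990) An optimal algorithm for on-line bipartite matching. *STOC*.

Niazadeh R, Kleinberg RD (2013) A unified approach to online allocation algorithms via randomized dual fitting. arXiv:1308.5444.
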